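# A ONE-SCALE PROOF OF THE ENTROPY BOUND FOR $L_r$-CONVERGENCE OF EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a class of functions carries a probability measure, the deviation of empirical averages from their means can be measured in the corresponding $L_r$ norm. Caponnetto, De Vito and Pontil bounded this deviation by a weighted version of the Koltchinskii–Pollard entropy integral. This paper gives a short, self-contained proof of their theorem, for all $r\in[1,\infty]$ and with an explicit constant. Averaging over the cells of one partition yields an inequality for a function of one real variable, and integrating that inequality yields the entropy integral. No chain of approximations is constructed, and McDiarmid's inequality is not needed.

## 1. Introduction

Entropy integrals are a standard way to make a Law of Large Numbers quantitative. Let $x_1,\dots,x_n$ be independent with law $P$, let $P_n$ be their empirical measure, and let $\mathcal F$ be a uniformly bounded class of functions. By the work of Dudley [7], Koltchinskii [10] and Pollard [12], the deviation $\sup_{f\in\mathcal F}|Pf-P_nf|$ is of order at most $n^{-1/2}$ when the uniform entropy integral of $\mathcal F$ is finite.

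Caponnetto, De Vito and Pontil [4] replaced the supremum by the norm of $L_r(\mathcal F,\mu)$, where $\mu$ is a probability measure on the class. Their main result, [4, Theorem 3], controls this norm by an entropy integral that can be finite even when uniform convergence fails. Their proof uses chaining, as do the related weighted bounds in [1, 5, 11].

This paper proves the same theorem using one partition at a time. Averaging over the cells of a partition does not increase $L_r$ norms, and the Rademacher average of the result is controlled by the entropy of that partition. Let $\psi(\epsilon)$ be the smallest Rademacher average obtainable by moving each function by at most $\epsilon$. The two facts bound $\psi(\epsilon)-\psi(2\epsilon)$ in one line, and integration against $d\epsilon/\epsilon$ gives the entropy bound.

Section 2 fixes the definitions. Section 3 states the theorem of [4] and reviews earlier arguments. Section 4 presents the new one: Subsection 4.1 treats a fixed sample, and Subsection 4.2 deduces the probabilistic bounds. The proofs are in Appendices A and B, and they rely on no result from the references.

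## 2. Touchstone classes and their entropies

Throughout, $X$ is a measurable space and $(\mathcal F,\mu)$ is a probability space of functions $f:X\to[-1,1]$ such that $(f,x)\mapsto f(x)$ is jointly measurable. Every *touchstone class* in the sense of [4, Definition 1] is of this kind. The further conditions imposed there, which make the essential supremum below a supremum, will not be needed.

For $r\in[1,\infty]$, write $\|\cdot\|_r$ for the norm of $L_r(\mathcal F,\mu)$. Given $\mathbf x\in X^n$, set $P_n=\frac1n\sum_i\delta_{x_i}$ and
$$d_r(P,P_n)=\big\|\,f\mapsto Pf-P_nf\,\big\|_r,\qquad\text{where } Pf=\int_X f\,dP .$$

The next two definitions restate [4, Definitions 6–8].

**Definition 1.** A *partition* is a finite or countable partition of $\mathcal F$ into measurable cells of positive $\mu$-measure. The set $\mathcal A(\epsilon,P_n)$ consists of the partitions whose cells all have $L_2(X,P_n)$-diameter at most $\epsilon$.

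**Definition 2.** For a strictly positive probability vector $q$ on a partition $A$, let $\ell_q$ be the function on $\mathcal F$ equal to $\sqrt{\log(1/q(a))}$ on each cell $a$. Set
$$h_r(A)=\inf_q\|\ell_q\|_r^2,\qquad H_r(\epsilon)=\sup_n\,\sup_{\mathbf x\in X^n}\,\inf_{A\in\mathcal A(\epsilon,P_n)}h_r(A),\qquad I_r=\int_0^\infty\sqrt{H_r(\epsilon)}\,d\epsilon .$$

In [4] these are written $h_r(\mu_{|A})$, $H_r(\epsilon,\mathcal F,\mu)$ and $I_r(\mathcal F,\mu)$. Allowing $q(a)=0$ changes nothing, since it makes $\|\ell_q\|_r$ infinite. An empty infimum is $+\infty$. The function $H_r$ is non-increasing, so $I_r\in[0,\infty]$ is well defined.

**Example 1.** *Finite classes.* Let $\mathcal F$ be finite, $\mu$ uniform and $r=\infty$. Then $d_\infty$ is the largest deviation over the class and $h_\infty(A)=\log|A|$. Thus $I_\infty$ is the Koltchinskii–Pollard integral, with sets of small diameter in place of balls.

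## 3. The entropy bound and earlier arguments

The result to be proved is the following.

**Theorem 1** (Caponnetto, De Vito and Pontil [4, Theorem 3]). *There is a universal constant $C$ with the following property. If $x_1,\dots,x_n$ are independent with law $P$, $r\in[1,\infty]$ and $\delta\in(0,\frac12)$, then with probability at least $1-\delta$,*
$$d_r(P,P_n)\le\frac{C}{\sqrt n}\left(I_r+\sqrt{\log\frac1\delta}\right).\tag{1}$$

The proof in [4] has five components.

1. Symmetrization reduces the mean of $d_r$ to a Rademacher average.
2. A weighted maximal inequality handles countable classes (Lemma 1 there).
3. A chain is built from partitions at all dyadic scales and representatives of their cells. Its increments form new function classes, each with an image measure (Lemma 2).
4. Each increment depends on two partitions, so an inequality for the entropy of a common refinement is needed (Proposition 3(d)).
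5. McDiarmid's inequality passes from the mean to the tail.

The proof below keeps the first component and a form of the second. It replaces the third by Proposition 2 and dispenses with the last two.

One could also approach (1) by taking $L_r$ norms in a pointwise bound, in which each index is charged its own complexity. Such bounds are due to Audibert and Bousquet [1], Maurer [11], and Chu and Raginsky [5]; see [9, 15] for recent versions. They give pointwise information that the present argument does not, but they rest on chaining and so retain the third component.

Two earlier ideas are closest to the one used here. Bednorz [2] chains with operators $S_k$ that average over balls, and his terms $S_{k+1}(I-S_k)$ are the analogue of the term $E_A(v-u)$ in (6) below. Van Handel [14] uses an interpolation functional on the index set to generate nets for chaining. Here the best-approximation functional of interpolation theory [3, Chapter 7] is applied to the Rademacher average itself, and the $L_r$ contraction property makes the nets unnecessary.

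The other devices are standard. Symmetrization is as in [13, Lemma 2.3.1]. Controlling many variables by one exponential average goes back at least to Garsia, Rodemich and Rumsey [8]. Tails are obtained from moments, as in Dirksen [6], and the final integration is the usual evaluation of a Frullani integral.

## 4. $L_r$ convergence from a one-scale inequality

Fix $r\in[1,\infty]$ and a moment order $p\in[1,\infty)$. At the end, $p$ will be $\log_2(1/\delta)$.

### 4.1. Cell averages

Let $\mathcal U$ be the space of bounded measurable maps $u:\mathcal F\to\mathbb R^n$. Write $|u|_{\mathcal F}=\sup_f|u(f)|$, where $|\cdot|$ is the Euclidean norm. Let $\sigma$ be uniform on $\{-1,1\}^n$, and let $\sigma\cdot u$ denote the function $f\mapsto\sum_i\sigma_iu_i(f)$.

**Definition 3.** The *Rademacher semi-norm* of $u\in\mathcal U$ and the *cell average* of $u$ over a partition $A$ are
$$R(u)=\big(\mathbb E_\sigma\|\sigma\cdot u\|_r^p\big)^{1/p},\qquad E_Au(f)=\frac1{\mu(a)}\int_a u\,d\mu\quad(f\in a\in A).$$

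Minkowski's inequality shows that $R$ is a semi-norm. Three more properties are needed.

**Proposition 1.** *For every $u\in\mathcal U$ and every partition $A$,*

(a) $R(u)\le\sqrt n\,|u|_{\mathcal F}$;

(b) $R(E_Au)\le R(u)$;

(c) $R(E_Au)\le2\big(\sqrt{h_r(A)}+\sqrt p\,\big)\,|u|_{\mathcal F}$.

A sample $\mathbf x\in X^n$ determines an element $v=v_{\mathbf x}$ of $\mathcal U$ by
$$v(f)=n^{-1/2}\big(f(x_1),\dots,f(x_n)\big).$$
It satisfies $|v|_{\mathcal F}\le1$ and $|v(f)-v(g)|=\|f-g\|_{L_2(X,P_n)}$.

**Definition 4.** For a fixed sample and $\epsilon>0$, let
$$\psi(\epsilon)=\inf\{R(u):u\in\mathcal U,\ |v-u|_{\mathcal F}\le\epsilon\}.$$

**Proposition 2.** *For every sample and every $\epsilon>0$,*
$$\psi(\epsilon)-\psi(2\epsilon)\le4\epsilon\big(\sqrt{H_r(\epsilon)}+\sqrt p\,\big).\tag{2}$$
*Consequently,*
$$R(v)\le6\,(I_r+\sqrt p\,).\tag{3}$$

**Example 1 (cont.)** For $p=1$, $R(v)=\mathbb E_\sigma\max_f|\sigma\cdot v(f)|$. The number $\psi(\epsilon)$ is the least value this expected maximum can take after each point $v(f)$ is moved by at most $\epsilon$. Inequality (3) is then a form of Dudley's bound.

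### 4.2. Moment and tail bounds for $d_r(P,P_n)$

Symmetrization transfers (3) to the empirical process. Since $p$ is arbitrary, Markov's inequality then gives the tail bound.

**Theorem 2.** *Let $x_1,\dots,x_n$ be independent with law $P$. For all $r\in[1,\infty]$ and $p\in[1,\infty)$,*
$$\big(\mathbb E_{\mathbf x}\,d_r(P,P_n)^p\big)^{1/p}\le\frac{12}{\sqrt n}\,(I_r+\sqrt p\,).\tag{4}$$
*In particular, Theorem 1 holds with $C=29$.*

Here, as in the proof in [4], the exceptional event depends on $r$. The statement in [4] could also be read as asserting one event for all $r$, and this stronger form follows too.

**Corollary 1.** *For every $\delta\in(0,\frac12)$, with probability at least $1-\delta$, inequality (1) holds with $C=116$ for all $r\in[1,\infty]$ simultaneously.*

Finally, the proof of Proposition 2 involves only the sample at hand. All the bounds therefore remain true with $I_r$ replaced by the possibly smaller quantity
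$$\sup_{\mathbf x\in X^n}\int_0^1\inf_{A\in\mathcal A(\epsilon,P_n)}\sqrt{h_r(A)}\,d\epsilon .$$

## Appendix A. Proofs for Subsection 4.1

*Proof of Proposition 1.* Part (a) is the Cauchy–Schwarz inequality. For (b), note that $\sigma\cdot E_Au=E_A(\sigma\cdot u)$, and that averaging over cells does not increase $\|\cdot\|_r$, by Jensen's inequality.

For (c), let $\gamma$ be a standard Gaussian variable. Since $\cosh t\le e^{t^2/2}$, every $w\in\mathbb R^n$ with $|w|\le1$ satisfies
$$\mathbb E_\sigma e^{(\sigma\cdot w)^2/4}=\mathbb E_\gamma\mathbb E_\sigma e^{\gamma\,\sigma\cdot w/\sqrt2}\le\mathbb E_\gamma e^{\gamma^2/4}=\sqrt2.\tag{5}$$
By homogeneity assume $|u|_{\mathcal F}=1$, so that the value $w_a$ of $E_Au$ on a cell $a$ has $|w_a|\le1$. Given $q$ as in Definition 2, put
$$Z=\sum_{a\in A}q(a)\,e^{(\sigma\cdot w_a)^2/4}.$$
Then $Z\ge1$, and $\mathbb E_\sigma Z\le\sqrt2$ by (5). Each term of the sum is at most $Z$, and $\log Z=\frac p2\log Z^{2/p}\le\frac p2Z^{2/p}$. Hence
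$$|\sigma\cdot w_a|\le2\sqrt{\log\frac1{q(a)}+\log Z}\le2\sqrt{\log\frac1{q(a)}}+\sqrt{2p}\,Z^{1/p}.$$
Taking the $L_r$ norm over $\mathcal F$ and then the $L_p$ norm over $\sigma$ gives
$$R(E_Au)\le2\|\ell_q\|_r+\sqrt{2p}\,(\mathbb E_\sigma Z)^{1/p}\le2\|\ell_q\|_r+2\sqrt p .$$
Now take the infimum over $q$. □

*Proof of Proposition 2.* Let $A\in\mathcal A(\epsilon,P_n)$, and let $u\in\mathcal U$ satisfy $|v-u|_{\mathcal F}\le2\epsilon$. The values of $v$ on a cell are within $\epsilon$ of one another, so $|v-E_Av|_{\mathcal F}\le\epsilon$. By Proposition 1(b) and (c),
$$\psi(\epsilon)\le R(E_Av)\le R(E_Au)+R\big(E_A(v-u)\big)\le R(u)+4\epsilon\big(\sqrt{h_r(A)}+\sqrt p\,\big).\tag{6}$$
The infimum over $u$ and $A$ gives (2).

The function $\psi$ is bounded and non-increasing. It vanishes on $[1,\infty)$, where $u=0$ is admissible. By Proposition 1(a) and the triangle inequality, $\psi(\epsilon)\ge R(v)-\epsilon\sqrt n$. So for $0<\tau<\frac12$,
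$$\big(R(v)-2\tau\sqrt n\big)\log2\le\int_\tau^{2\tau}\frac{\psi(\epsilon)}{\epsilon}\,d\epsilon=\int_\tau^1\frac{\psi(\epsilon)-\psi(2\epsilon)}{\epsilon}\,d\epsilon\le4\,(I_r+\sqrt p\,).$$
The equality follows from the substitution $\epsilon'=2\epsilon$ in the subtracted term, and the last inequality from (2). Letting $\tau\to0$ gives (3), because $4/\log2<6$. □

## Appendix B. Proofs for Subsection 4.2

*Proof of Theorem 2.* Assume $I_r<\infty$, as otherwise there is nothing to prove. The norms below are measurable functions of the samples, by Fubini's theorem when $r<\infty$ and by passing to the limit when $r=\infty$.

Let $\mathbf x'$ be an independent copy of $\mathbf x$, and let $\mathbf 1=(1,\dots,1)$. Then
$$\sqrt n\,(P_nf-Pf)=\mathbb E_{\mathbf x'}\big[\mathbf 1\cdot(v_{\mathbf x}-v_{\mathbf x'})(f)\big].$$
For fixed $\sigma$, exchanging $x_i$ and $x_i'$ whenever $\sigma_i=-1$ preserves the law of $(\mathbf x,\mathbf x')$. It turns $\mathbf 1\cdot(v_{\mathbf x}-v_{\mathbf x'})$ into $\sigma\cdot(v_{\mathbf x}-v_{\mathbf x'})$. Minkowski's and Jensen's inequalities, followed by this symmetry, give
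$$\mathbb E_{\mathbf x}\big(\sqrt n\,d_r(P,P_n)\big)^p\le\mathbb E_{\mathbf x,\mathbf x'}\big\|\mathbf 1\cdot(v_{\mathbf x}-v_{\mathbf x'})\big\|_r^p=\mathbb E_{\mathbf x,\mathbf x'}R(v_{\mathbf x}-v_{\mathbf x'})^p .$$
By (3), $R(v_{\mathbf x}-v_{\mathbf x'})\le12(I_r+\sqrt p\,)$ for every pair of samples. This proves (4).

Now take $p=\log_2(1/\delta)>1$. By Markov's inequality,
$$\mathbb P\big[\sqrt n\,d_r(P,P_n)>24\,(I_r+\sqrt p\,)\big]\le2^{-p}=\delta .$$
Since $24/\sqrt{\log2}<29$, inequality (1) holds with $C=29$. □

*Proof of Corollary 1.* Put $L=\sqrt{\log(1/\delta)}$, so that $L>\frac23$. For an integer $k\ge1$, let $B_k$ be the event that
$$\sqrt n\,d_r(P,P_n)>29\,(2k+L)$$
for some $r$ with $I_r\le k$. For each such $r$, this inequality has probability at most $2^{-k}\delta$ by Theorem 2, because $\sqrt{\log(2^k/\delta)}\le k+L$. These events increase with $r$, so their union equals the union along a non-decreasing sequence of values of $r$. Hence $\mathbb P[B_k]\le2^{-k}\delta$, and $\mathbb P[\bigcup_kB_k]\le\delta$.

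Outside $\bigcup_kB_k$, take any $r$ with $I_r<\infty$ and set $k=\lfloor I_r\rfloor+1$. Then
$$\sqrt n\,d_r(P,P_n)\le29\,(2I_r+2+L)\le116\,(I_r+L).\qquad\square$$
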